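\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{The Exact Step-Size Threshold for Initialization Stability of the Asynchronous Dual Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\renewcommand{\abstractname}{Summary}

\begin{abstract}
In this paper, we ask how far the step-sizes of the asynchronous dual proximal gradient algorithm of Wang and Hu can be enlarged. Their analysis requires $\bar c h\le 1/(D+1)^2$, where $\bar c$ is the largest step-size, $h$ is a Lipschitz constant of the dual gradient, and $D$ bounds the delays. Convergence in value is now known for $\bar ch$ of order $1/D$, so the quadratic rule looks like an artifact of the proof. We show that it can be relaxed by a factor of two, and no more, without losing stability with respect to the initial point. Two runs with the same delays stay within their initial distance, for all admissible convex problems and delay sequences, if and only if $\bar ch\le 2/(D+1)^2$. Above this threshold, for every small $\delta$, we construct a time-invariant problem with three-dimensional local variables on which a gap of at most $\delta$ grows to order $1/\log(1/\delta)$, although both runs start within unit distance of a solution. This order is optimal whenever $\bar ch<4/(5(D+1))$. For a constant delay, we determine the exact worst-case rate of exponential growth of the gap. We also find the exact threshold when the non-smooth costs are strongly convex, which gives a reformulation that is stable for step-sizes of order $1/(hD)$.
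\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Dual methods let the agents of a network solve a problem with coupling constraints by updating multipliers only. Wang and Hu \cite{WH} proposed the asynchronous dual proximal gradient (Asyn-DPG) algorithm for composite costs, heterogeneous step-sizes $c_i$, and delays bounded by $D$. They proved an $O(1/K)$ bound on the dual gap under the rule
\begin{equation}\label{rule}
\bar c\,h\,(D+1)^2\le 1,\qquad \bar c=\max_i c_i,
\end{equation}
where $h$ is a Lipschitz constant of the dual gradient. Since this rule forces very small steps when the delays are long, it is natural to ask what is lost by relaxing it.

Without delays, the proximal gradient method has a second basic property besides convergence: for $\bar ch\le2$ it is nonexpansive. An error in a warm start is then never amplified. In this work, we show that delays separate the two properties. Convergence survives up to step-sizes of order $1/(hD)$, whereas stability ends at exactly twice the value allowed by (\ref{rule}).

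\subsection{Literature Review}

The convergence of delayed gradient methods has been studied extensively. Sun et al.\ \cite{SHY} established descent of a Lyapunov function for smooth problems when $\bar ch<2/(2D+1)$. For convex composite problems, Feyzmahdavian and Johansson \cite{FJ} obtained an $O(1/K)$ rate when $\bar ch\le1/(2D+1)$. Lower bounds on the optimization error under delays can be found in \cite{ASS,DREAM}. These results concern the distance of one run from optimality, and do not control the amplification of a perturbation.

The latter question belongs to the study of algorithmic stability, where Hardt et al.\ \cite{HRS} made nonexpansiveness the central tool. For delayed stochastic gradient descent, stability upper bounds were given by Regatti et al.\ \cite{Reg} for non-convex losses and by Deng et al.\ \cite{Deng} for convex quadratics. Neither analysis includes a proximal step, and the bounds in \cite{Deng} improve with the delay. The closest work to ours is that of Attia and Koren \cite{AK}, who introduced initialization stability and proved that Nesterov's method is exponentially unstable on smooth convex functions. To our knowledge, neither an exact stability threshold nor a comparable instability result was known for the delayed proximal gradient method.

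Our proofs use several existing ideas. From \cite{AK} we take the device of a linear drift, ending in a plateau, that carries two runs through regions of different curvature. Rotating trajectories are a standard source of counterexamples for monotone inclusions (see \cite{Shehu} for a recent sharp one), and Goujaud et al.\ \cite{GTD} combined them with convex interpolation \cite{THG} for the heavy-ball method. Our upper bounds use quadratic constraints in the manner of \cite{LRP}, the view of a stale gradient as an inexact oracle \cite{DGN}, and the Lyapunov function of \cite{SHY}.

Our contributions are the following.
\begin{itemize}
\item We prove that Asyn-DPG is nonexpansive in its initial point, for all admissible problems and delays, exactly when $\bar ch(D+1)^2\le2$. Above the threshold, no H\"older estimate holds uniformly over problems and time. We obtain the exact threshold for every modulus of strong convexity of the non-smooth costs (Theorems \ref{t1} and \ref{t2}).
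\item We quantify the instability. For a constant delay and merely convex non-smooth costs, we compute the exact worst-case growth factor (Theorem \ref{t3}). For $2/(D+1)^2<\bar ch<4/(5(D+1))$ and the same costs, the worst-case modulus of continuity over all delay sequences is $\Theta(1/\log(1/\delta))$ (Theorems \ref{t2} and \ref{t4}). This range contains the step-size of \cite{FJ} for every $D\ge3$.
\end{itemize}

\subsection{Paper Structure and Notations}

Section \ref{s2} collects the tools, and Section \ref{s3} defines the algorithm and the stability measures. Section \ref{s4} develops the unstable problems. The theorems are stated and discussed in Section \ref{s5} and evaluated numerically in Section \ref{s6}. Section \ref{s7} gives the conclusion, and the proofs are in the appendices.

$\N$ is the set of non-negative integers, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{I}_\Omega$ is the indicator function of $\Omega$. We identify $\mathbb{C}$ with $\R^2$, so that $\langle a,b\rangle=\re(\bar ab)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The case $L=\infty$ imposes no differentiability, and $1/\infty=0$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\bar ch$, $\gamma/\bar c$, $D$ and, where one has been fixed, the mode of Section \ref{modes}.

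\section{Preliminaries}\label{s2}

This section recalls standard facts of convex analysis \cite{Beck} and an interpolation lemma.

\subsection{Proximal Mapping and Fenchel Conjugate}

Let $H$ be proper, closed and convex, and let $m>0$. The Moreau envelope of $H$ is $H_m(w)=\min_z\{H(z)+\|z-w\|^2/(2m)\}$, and the minimizer is $z=\prox^m_H[w]$. The mapping $\prox_H^m$ is nonexpansive. The function $H_m$ is convex and $(1/m)$-smooth, with $\nabla H_m(w)=(w-z)/m\in\partial H(z)$.

The conjugate $H^\diamond$ is $(1/\sigma)$-smooth if and only if $H$ is $\sigma$-strongly convex. If $H$ is $L$-smooth with $L\in(0,\infty]$, then
\begin{equation}\label{coco}
\langle d-d',w-w'\rangle\ge\|d-d'\|^2/L,\qquad d\in\partial H(w),\ d'\in\partial H(w').
\end{equation}

\subsection{Convex Interpolation}

\begin{Lemma}[Taylor et al.\ \cite{THG}]\label{interp}
Let $L\in(0,\infty]$, and let finitely many triples $(w_i,\phi_i,d_i)$ satisfy
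\[
\phi_j\ge\phi_i+\langle d_i,w_j-w_i\rangle+\|d_j-d_i\|^2/(2L)\qquad\text{for all }i,j.
\]
Then there is a finite, convex, $L$-smooth $F$ with $F(w_i)=\phi_i$ and $d_i\in\partial F(w_i)$, all of whose subgradients lie in the convex hull of the $d_i$.
\end{Lemma}

To see the last property, put $z_i=w_i-d_i/L$ and $H(z)=\max_i\{\phi_i-\|d_i\|^2/(2L)+\langle d_i,z-z_i\rangle\}$. The hypothesis says that the $i$th piece is active at $z_i$. One can therefore take $F=H_{1/L}$, or $F=H$ if $L=\infty$.

\section{Problem Formulation}\label{s3}

We use the setting of \cite{WH}. Fix a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, and let $\mathcal V_i$ be the set of neighbours of agent $i$. The agents solve
\[
\textbf{(P1)}\quad\min_{x_i\in\Omega_i\subseteq\R^M}\ \sum_{i\in\mathcal V}\big(f_i(x_i)+g_i(x_i)\big)\quad\text{subject to}\quad A^{(i)}x=b^{(i)},\ i\in\mathcal V,
\]
where $A^{(i)}=[A^{(i)}_1,\dots,A^{(i)}_N]$. Agent $i$ holds the multipliers $\lambda_i=(\theta_i,\mu_i)$. Let $\mathbf C_i\lambda=-\sum_l(A_i^{(l)})^\top\theta_l-\mu_i$ and $q_i(\lambda_i)=(g_i+\mathbb I_{\Omega_i})^\diamond(\mu_i)$. The dual problem is
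\[
\textbf{(P2)}\quad\min_\lambda\ P(\lambda)+Q(\lambda),\qquad
P(\lambda)=\sum_{i}\big(f_i^\diamond(\mathbf C_i\lambda)+\langle b^{(i)},\theta_i\rangle\big),\qquad Q(\lambda)=\sum_iq_i(\lambda_i).
\]

\begin{Assumption}\label{a1}
$A_j^{(i)}=0$ for $j\notin\mathcal V_i\cup\{i\}$. The sets $\Omega_i$ are closed and convex, and some point in the relative interior of their product satisfies the constraints. The solution set $\mathcal H$ of (P2) is non-empty.
\end{Assumption}

\begin{Assumption}\label{a2}
Each $f_i$ is proper, closed, differentiable and $\sigma_i$-strongly convex, with $\sigma_i>0$ and $\sum_i\|\mathbf C_i\|^2/\sigma_i\le h$. Each $g_i+\mathbb I_{\Omega_i}$ is proper, closed and $\gamma$-strongly convex, where $\gamma\ge0$.
\end{Assumption}

Let $\mathcal F(h,\gamma)$ be the class of problems, of all dimensions $M$, that satisfy these assumptions. The case considered in \cite{WH} is $\gamma=0$. The function $P$ is $h$-smooth \cite[Lemma 3]{WH}, and $Q$ is $(1/\gamma)$-smooth if $\gamma>0$.

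\begin{Assumption}\label{a3}
The instants $\tau(k)\in\N$ satisfy $0\le k-\tau(k)\le D$ for all $k\in\N$.
\end{Assumption}

We call $\tau(k)=\max\{0,k-D\}$ the \emph{constant delay}. Given step-sizes $c_i>0$, Asyn-DPG is the iteration
\begin{equation}\label{alg}
\lambda_i(k+1)=\prox^{c_i}_{q_i}\big[\lambda_i(k)-c_i\nabla_{\lambda_i}P(\lambda(\tau(k)))\big],\qquad i\in\mathcal V,
\end{equation}
with primal estimates $x_i(k)=\nabla f_i^\diamond(\mathbf C_i\lambda(k))$. As in the error bound of \cite{WH}, distances are measured by $\|\lambda\|_c^2=\sum_i\|\lambda_i\|^2/c_i$.

We compare two runs $\lambda(k)$ and $\lambda'(k)$ with the same problem, step-sizes and delays. The \emph{stability modulus} is
\[
\omega(\delta)=\sup\|\lambda(k)-\lambda'(k)\|_c .
\]
The supremum is over $\mathcal F(h,\gamma)$, all delays obeying Assumption \ref{a3}, all $k$, and all initial points within distance $1$ of $\mathcal H$ and within distance $\delta$ of each other. The \emph{amplification} over $K$ steps is
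\[
\Gamma_K=\sup\ \max_{k\le K}\frac{\|\lambda(k)-\lambda'(k)\|_c}{\|\lambda(0)-\lambda'(0)\|_c},
\]
where the delay is constant and the supremum is over $\mathcal F(h,0)$ and all distinct initial points.

\section{Development of Unstable Problems}\label{s4}

In this section, we reduce (\ref{alg}) to a normalized iteration, find a growing solution of a linear model of the gap, and realize that solution by convex functions.

\subsection{Normalized Iteration}

Throughout, we write
\[
n=D+1,\qquad L=\bar ch,\qquad \ell=\bar c/\gamma\in(0,\infty].
\]
In the variables $w=(\lambda_i/\sqrt{c_i})_{i\in\mathcal V}$, the norm $\|\cdot\|_c$ is Euclidean and (\ref{alg}) becomes the delayed proximal gradient iteration
\begin{equation}\label{it}
w_{k+1}=\prox^1_G[w_k-\nabla F(w_{\tau(k)})].
\end{equation}
Here $F$ is convex and $L$-smooth, and $G$ is proper, closed, convex and $\ell$-smooth. Conversely, examples for (\ref{it}) can be transferred to (P1). Number the agents so that $c_1=\bar c$. For $w\in\R^3$, let $\iota(w)$ be the dual vector with $\mu_1=\sqrt{\bar c}\,w$ and all other blocks zero, so that $\|\iota(w)\|_c=\|w\|$.

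\begin{Lemma}\label{embed}
Let $F,G:\R^3\to\R$ be convex, with $F$ being $L'$-smooth for some $L'<L$ and $G$ being $\ell$-smooth. Let $w^*$ minimize $F+G$, and let $w_k^\pm$ be two runs of (\ref{it}). For any $T\in\N$ and $\epsilon>0$, there is a consensus problem in $\mathcal F(h,\gamma)$ with $M=3$ that has a dual solution of norm at most $\|w^*\|$, and whose runs from $\lambda^\pm(0)=\iota(w_0^\pm)$ satisfy
\[
\|\lambda^\pm(k)-\iota(w^\pm_k)\|_c\le\epsilon,\qquad\|\sqrt{\bar c}\,x_1^\pm(k)+\nabla F(w_k^\pm)\|\le\epsilon,\qquad k\le T.
\]
\end{Lemma}
The proof is given in Appendix \ref{pembed}.

\subsection{Rotating Modes}\label{modes}

The threshold will turn out to be
\begin{equation}\label{star}
\bar ch\Big(2D+1+\frac{\bar c}{\bar c+2\gamma}\,D^2\Big)\le2,
\end{equation}
which for $\gamma=0$ reads $\bar ch(D+1)^2\le2$. With $p=2/\ell$ and $r=2/L$, it is equivalent to
\begin{equation}\label{disc}
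(n+p)^2\le(1+p)(r+p).
\end{equation}

The square has a geometric explanation. A proximal step can turn the gap between two runs by an angle $\pi/n$ while shortening it by a fraction of order $1/n^2$ only. After $n$ steps the gap has been reversed. The stale gradient then pushes the runs apart, by a fraction $L$ per step.

To make this exact, call $(\alpha,\beta,z)\in\mathbb C^3$ an \emph{unstable mode} for $(L_0,\ell)$ if
\begin{equation}\label{mode}
\re\alpha\ge\frac{|\alpha|^2}{\ell},\qquad\re\beta\ge\frac{|\beta|^2}{L_0}>0,\qquad(1+\alpha)z=1-\beta z^{-D},\qquad|z|>1.
\end{equation}
Its associated sequence is defined by
\begin{equation}\label{rec}
y_k=1\quad(k\le0),\qquad(1+\alpha)y_{k+1}=y_k-\beta y_{k-D}\quad(k\ge0).
\end{equation}

\begin{Lemma}\label{lmode}
(i) If (\ref{star}) fails, there is an unstable mode for $(L_0,\ell)$ with some $L_0\in(0,L)$.
(ii) For every unstable mode and every $k\in\N$, $\max_{k-D\le j\le k}|y_j|\ge|z|^k/C$.
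\end{Lemma}
The proof is given in Appendix \ref{pmode}.

\subsection{Realization by Convex Functions}

Multiplication by a non-real number is not a gradient mapping, so (\ref{rec}) is in general not an instance of (\ref{it}). We add a third coordinate that acts as a clock, and place the two runs on a double helix around its axis. The mode is switched off after a chosen instant $K\in\N$. Let
\[
(a_k,b_k)=(\alpha y_k,\beta y_k)\quad(0\le k\le K),\qquad a_k=b_k=0\quad(k>K).
\]
With the constant delay, define
\begin{equation}\label{hat}
\hat y_0=1,\qquad\hat y_{k+1}=\hat y_k-b_{\tau(k)}-a_{k+1}.
\end{equation}
Put $T=K+n$. Then $\hat y_k=y_k$ for $k\le K$ and $\hat y_k=Y_K$ for $k\ge T$, where
\[
Y_k=y_k-\beta\sum_{j=k-D}^ky_j .
\]
Finally, let $m_k=\max_{0\le j\le k}|\hat y_j|$ and $S=(\sum_{k=0}^Tm_k^2)^{1/2}$.

\begin{Lemma}\label{real}
Fix an unstable mode for $(L_0,\ell)$ with $L_0<L$. There is $\eta_0\in(0,1]$ such that, for every $K\in\N$, there are finite convex functions $F,G$ on $\R\times\mathbb C$ and real numbers $t_k$, $t_0=0$, with the following properties.
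\begin{itemize}
\item[(i)] $F$ is $\frac{L+L_0}2$-smooth and $G$ is $\ell$-smooth.
\item[(ii)] The sequences $w_k^\pm=(t_k,\pm\eta_0\hat y_k/S)$ are runs of (\ref{it}) with the constant delay. The complex component of $\nabla F(w_k^\pm)$ is $\pm\eta_0b_k/S$.
\item[(iii)] Both runs converge to minimizers of $F+G$, and some minimizer has norm at most $2T+1+4/(L-L_0)$.
\end{itemize}
\end{Lemma}
The proof is given in Appendix \ref{preal}.

\section{Stability Analysis and Discussion}\label{s5}

The first two theorems show that (\ref{star}) is the exact threshold.

\begin{Theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} and condition (\ref{star}) hold. Then any two runs of (\ref{alg}) with the same delays satisfy
\[
\|\lambda(k)-\lambda'(k)\|_c\le\|\lambda(0)-\lambda'(0)\|_c,\qquad k\in\N.
\]
In particular, $\omega(\delta)=\delta$ for $0<\delta\le1$.
\end{Theorem}
The proof is given in Appendix \ref{pt1}.

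\begin{Theorem}\label{t2}
Suppose that (\ref{star}) fails. For every $\delta\in(0,\frac12]$, there are a problem in $\mathcal F(h,\gamma)$ with $M=3$ and two runs with the constant delay, starting within distance $1$ of $\mathcal H$ and within distance $\delta$ of each other, such that
\[
\max_{k\le T}\|\lambda(k)-\lambda'(k)\|_c\ge\frac1{C\log(1/\delta)},\qquad
\max_{k\le T}\sqrt{\bar c}\,\|x_1(k)-x_1'(k)\|\ge\frac1{C\log(1/\delta)}
\]
for some $T\le C\log(1/\delta)$. In particular, $\omega(\delta)\ge1/(C\log(1/\delta))$.
\end{Theorem}
The proof is given in Appendix \ref{pt2}.

Thus the right-hand side of (\ref{rule}) can be replaced by $2$. With any larger constant, the class $\mathcal F(h,0)$ admits no uniform Lipschitz or H\"older estimate. The next result gives the speed at which runs can separate.

\begin{Theorem}\label{t3}
For every $D\in\N$ and all positive step-sizes, the amplification under the constant delay satisfies $\lim_{K\to\infty}\Gamma_K^{1/K}=\rho$, where $\rho$ is the unique solution in $[1,\infty)$ of
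\begin{equation}\label{rho}
\rho=\max_{\varphi\in\R}\Big\{\cos\varphi+\bar ch\,\rho^{-D}\sin^2\frac{(D+1)\varphi}2\Big\}.
\end{equation}
Moreover, $\rho>1$ if and only if $\bar ch(D+1)^2>2$.
\end{Theorem}
The proof is given in Appendix \ref{pt3}.

\begin{Remark}
Since $\rho^{-D}\ge1-D(\rho-1)$, equation (\ref{rho}) gives, for every $\varphi$,
\begin{equation}\label{rhob}
\frac{L\sin^2(n\varphi/2)-(1-\cos\varphi)}{1+DL\sin^2(n\varphi/2)}\le\rho-1\le L.
\end{equation}
Take $L=1/(2D+1)$ and $\varphi=\pi/n$. Then $\rho-1=\Theta(L)$ as $D\to\infty$. The growth factor $1+L$ is a valid upper bound even for non-convex $F$. At this step-size, convexity of $F$ therefore improves the exponent by no more than a constant factor.
\end{Remark}

For step-sizes of order $1/(hD)$, the growth cannot continue for long. The reason is that the errors made by linearizing $F$ at stale points,
\[
\varepsilon_k=F(w_{k+1})-F(w_{\tau(k)})-\langle\nabla F(w_{\tau(k)}),w_{k+1}-w_{\tau(k)}\rangle,
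\]
have a small tail. The usual descent argument bounds this tail by $O(1/K)$. We need the following stronger estimate.

\begin{Lemma}\label{tail}
Let $Ln<4/5$ and let Assumption \ref{a3} hold. If $F+G$ has a minimizer within distance $R$ of $w_0$, then $\sum_{k\ge K}\varepsilon_k\le CR^2/K^2$ for all $K\ge1$.
\end{Lemma}
The proof is given in Appendix \ref{ptail}.

\begin{Theorem}\label{t4}
If $\bar ch(D+1)<4/5$, then $\omega(\delta)\le C/\log(1/\delta)$ for all $\delta\in(0,\frac12]$. Consequently, for $\gamma=0$ and fixed $\bar ch$ and $D$, as $\delta\to0$,
\[
\omega(\delta)=
\begin{cases}
\delta,&\bar ch\le\dfrac2{(D+1)^2},\\[3mm]
\Theta\Big(\dfrac1{\log(1/\delta)}\Big),&\dfrac2{(D+1)^2}<\bar ch<\dfrac4{5(D+1)}.
\end{cases}
\]
\end{Theorem}
The proof is given in Appendix \ref{pt4}. The second range is non-empty exactly when $D\ge2$.

\begin{Remark}
Wang and Hu \cite[Remark 4]{WH} suggest moving a strongly convex term from $f_i$ to $g_i$ in order to ease the computation of the proximal step. The same operation restores stability at larger step-sizes. Take a problem in $\mathcal F(h,0)$ and move $\frac\gamma2\|x_i\|^2$, with $\gamma=\frac12\min_i\sigma_i$. Problem (P1) is unchanged, and its new description belongs to $\mathcal F(2h,\gamma)$. Since $\|\mathbf C_i\|\ge1$, we have $2\gamma\ge1/h$. The left-hand side of (\ref{star}), with $2h$ in place of $h$, is then at most $2\bar ch(2D+1+\bar chD^2)$. Hence Theorem \ref{t1} applies whenever $\bar ch\le1/(3D+1)$.
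\end{Remark}

\begin{Remark}
If the data change during the run, (\ref{star}) also decides boundedness. The proof of Theorem \ref{t1} applies unchanged to $w_{k+1}=\prox^1_{G_{k+1}}[w_k-\nabla F_{\tau(k)}(w_{\tau(k)})]$, with convex $L$-smooth $F_k$ and convex $\ell$-smooth $G_k$. If all these functions are minimized at $0$, then (\ref{star}) gives $\|w_k\|\le\|w_0\|$. If (\ref{star}) fails, take an unstable mode and apply Lemma \ref{interp} to $(0,0,0)$ and $(y_k,\frac12|y_k|^2\re\beta,\beta y_k)$ to obtain $F_k$. Obtain $G_k$ in the same way from $\alpha$. The unbounded sequence (\ref{rec}) is then a run.
\end{Remark}

\begin{Remark}
The problem in Theorem \ref{t2} depends on $\delta$, and its cost $g_1$ comes from interpolation. We make no claim for particular regularizers such as the $l_1$-norm. The instability arises in the block $\mu_1$, under weak coupling. It uses the fact that (\ref{alg}) evaluates the whole gradient at the stale point, including the agent's own block. For the general iteration (\ref{it}), Lemma \ref{real} shows in addition that the gap can be permanent: the two runs converge to different minimizers.
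\end{Remark}

\section{Numerical Result}\label{s6}

Table \ref{tab} evaluates our formulas for the positive delay bounds used in the simulations of \cite{WH}. No simulation is involved. The last column is the lower bound (\ref{rhob}) at the step-size of \cite{FJ}, with the listed angle, rounded down. For $D=10$, for example, the worst-case amplification grows asymptotically by more than a factor of ten per $200$ iterations.

\begin{table}[ht]
\centering
\caption{Values of $\bar ch$, and the growth factor at $\bar ch=1/(2D+1)$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\hline
$D$&Rule (\ref{rule})&Threshold ($\gamma=0$)&Step-size of \cite{FJ}&$\varphi$&$\rho$ exceeds\\
\hline
3&$1/16$&$1/8$&$1/7$&$\pi/12$&1.001\\
5&$1/36$&$1/18$&$1/11$&$\pi/12$&1.009\\
10&$1/121$&$2/121$&$1/21$&$2\pi/33$&1.012\\
15&$1/256$&$1/128$&$1/31$&$\pi/24$&1.011\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s7}

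For general convex non-smooth costs, the quadratic step-size rule of Asyn-DPG lies within a factor of exactly two of the threshold for initialization stability. Beyond the threshold, perturbations can grow exponentially. Up to $\bar ch=4/(5(D+1))$, the worst-case dependence on the initial point is exactly logarithmic. Moving strong convexity into the non-smooth costs restores stability at step-sizes of order $1/(hD)$. We have not determined the order of the modulus for larger step-sizes, or the exact growth factor under time-varying delays.

\appendix

\section{Proof of Lemma \ref{embed}}\label{pembed}

Let $0<\varsigma<L-L'$ and $F^\varsigma=F+\frac\varsigma2\|\cdot\|^2$. The minimizer $w^\varsigma$ of $F^\varsigma+G$ satisfies $\|w^\varsigma\|\le\|w^*\|$, as one sees by comparing the values at the two points. Define $f_1$ and $g_1$ through
\[
f_1^\diamond(u)=F^\varsigma(-u/\sqrt{\bar c}),\qquad g_1^\diamond(u)=G(u/\sqrt{\bar c}).
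\]
Then $f_1$ is finite, differentiable and strongly convex with $\sigma_1=\bar c/(L'+\varsigma)>1/h$, and $g_1$ is $\gamma$-strongly convex. With $\mu^*=\sqrt{\bar c}\,w^\varsigma$, optimality gives $x^*:=\nabla f_1^\diamond(-\mu^*)\in\partial g_1^\diamond(\mu^*)$.

For $i\ne1$, let $f_i=\frac\sigma2\|\cdot-x^*\|^2$ and $g_i=\frac\gamma2\|\cdot-x^*\|^2$. For all $i$, let $\Omega_i=\R^3$, $b^{(i)}=0$, and $A^{(i)}x=\eta\sum_{j\in\mathcal V_i}(x_i-x_j)$. At $\lambda=\iota(w^\varsigma)$, all primal estimates equal $x^*$. Hence $\nabla_{\theta_i}P=0$ and $-\nabla_{\mu_i}P=x^*\in\partial g_i^\diamond(\mu_i)$ for all $i$. So $\iota(w^\varsigma)\in\mathcal H$ for every $\eta$. As $\eta\to0$, $\|\mathbf C_i\|\to1$. The problem therefore belongs to $\mathcal F(h,\gamma)$ when $\sigma$ is large and $\eta$ is small.

For $\eta=0$, all blocks other than $\mu_1$ stay at zero, and $\mu_1/\sqrt{\bar c}$ follows (\ref{it}) with $F^\varsigma$ in place of $F$. The first $T$ iterates of that recursion and their gradients are continuous in $\varsigma\ge0$. For fixed $\varsigma$ and $\sigma$, the first $T$ iterates of (\ref{alg}) and their primal estimates are continuous in $\eta$. Choosing first $\varsigma$, then $\sigma$, and then $\eta>0$ proves the lemma.

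\section{Proof of Lemma \ref{lmode}}\label{pmode}

(i) Choose $L_0<L$ so that (\ref{disc}) still fails with $r_0=2/L_0$ in place of $r$. For $t=(n+p)/(r_0+p)$,
\[
nt-\frac12-\frac{t^2}{L_0}-\frac{(1-t)^2}\ell=\frac12\Big(\frac{(n+p)^2}{r_0+p}-1-p\Big)>0.
\]
We can thus choose $t'$ with $t^2/L_0<t'<nt-\frac12-(1-t)^2/\ell$. Let
\[
z=e^{\ii\varphi},\qquad\beta=-\ii t\varphi+t'\varphi^2,\qquad\alpha=z^{-1}-\beta z^{-n}-1.
\]
The equation in (\ref{mode}) holds, and
\[
\alpha=-\ii(1-t)\varphi+\big(nt-\tfrac12-t'\big)\varphi^2+O(\varphi^3).
\]
For small $\varphi>0$, the inequalities for $\alpha$ and $\beta$ in (\ref{mode}) are strict. They remain true if we keep $\beta$, increase $|z|$ slightly, and define $\alpha$ by the same formula.

(ii) Let $\pi_k=(1+\alpha)y_k-\beta\sum_{i=1}^Dz^{i-n}y_{k-i}$. By (\ref{rec}) and (\ref{mode}),
\[
\pi_{k+1}=y_k-\beta\sum_{i=0}^Dz^{i-D}y_{k-i}=z\pi_k .
\]
Also $\pi_1-\pi_0=(1+\alpha)(y_1-1)=-(\alpha+\beta)$, which is non-zero since $\re(\alpha+\beta)>0$. Thus $\pi_0\ne0$, and the claim follows from $|\pi_k|=|z|^k|\pi_0|$.

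\section{Proof of Lemma \ref{real}}\label{preal}

\emph{The clock.} Set
\[
\nu=\tfrac12\min\{1,L_0,\ell\},\qquad\eta_0^2=\frac\nu{16(1+|\alpha|+|\beta|)},\qquad\eta=\frac{\eta_0}S,\qquad s_k=-1+\frac\nu{S^2}\sum_{j=0}^km_j^2
\]
for $0\le k\le T$. The $s_k$ increase and lie in $[-1,-\frac12]$. Define $t_0=0$ and
\begin{equation}\label{clock}
t_{k+1}=t_k-s_{\tau(k)}-s_{k+1},\qquad0\le k<T,
\end{equation}
so that $1\le t_{k+1}-t_k\le2$. Let $\phi$ be a function on $[0,t_T]$ whose derivative is the piecewise linear interpolant of the points $(t_k,s_k)$. For $j\ne k$,
\begin{equation}\label{breg}
\phi(t_j)-\phi(t_k)-s_k(t_j-t_k)\ge\tfrac12|s_j-s_k|,\qquad
\frac{\nu\,m^2_{\max\{j,k\}}}{S^2}\le|s_j-s_k|\le\nu.
\end{equation}
For the first inequality, note that its left-hand side is the integral of $|\phi'-s_k|$ between $t_k$ and $t_j$. On the subinterval adjacent to $t_j$, which has length at least $1$, the mean of this function is at least $\frac12|s_j-s_k|$.

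\emph{Interpolation.} At the points $w_k^\epsilon=(t_k,\epsilon\eta\hat y_k)$, with $0\le k\le T$ and $\epsilon=\pm1$, prescribe the value $\phi(t_k)$ and the gradient $(s_k,\epsilon\eta b_k)$. The condition of Lemma \ref{interp} with constant $L_0$, for the points $w_k^\epsilon$ and $w_j^{\epsilon'}$, is
\begin{equation}\label{check}
\phi(t_j)-\phi(t_k)-s_k(t_j-t_k)\ge\frac{(s_j-s_k)^2}{2L_0}
+\eta^2\Big[\langle\epsilon b_k,\epsilon'\hat y_j-\epsilon\hat y_k\rangle+\frac{|\epsilon'b_j-\epsilon b_k|^2}{2L_0}\Big].
\end{equation}
For $j=k$ and $\epsilon'=-\epsilon$, it reduces to $\langle b_k,\hat y_k\rangle\ge|b_k|^2/L_0$. This follows from (\ref{mode}) if $k\le K$, and is trivial otherwise.

Let $j\ne k$. The first term on the right is at most $\frac14|s_j-s_k|$, because $\nu\le L_0/2$. Since $|b_i|\le|\beta||\hat y_i|$ and $|\beta|\le L_0$, the bracket is at most $4|\beta|m^2_{\max\{j,k\}}$. By (\ref{breg}), the second term is then at most $4|\beta|\eta_0^2|s_j-s_k|/\nu\le\frac14|s_j-s_k|$. So (\ref{check}) follows from (\ref{breg}).

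Lemma \ref{interp} now gives a convex $L_0$-smooth interpolant $F_0$. The same computation with $(a_k,\alpha,\ell)$ in place of $(b_k,\beta,L_0)$ gives a convex $\ell$-smooth $G$ with $(s_k,\pm\eta a_k)\in\partial G(w_k^\pm)$. When $\ell=\infty$, the terms divided by $\ell$ are absent.

\emph{The plateau.} Since $a_T=b_T=0$, the vector $(s_T,0)$ is a subgradient of both $F_0$ and $G$ at $w_T^\pm$. Every subgradient of either function has first component at most $s_T$. Hence both functions are affine with slope $s_T$ on the rays $\{(t,\pm\eta Y_K):t\ge t_T\}$, and $(s_T,0)$ is a subgradient of both at every point of these rays. Let $L_1=(L-L_0)/2$ and define
\[
F(t,y)=F_0(t,y)+\psi(t),\qquad\psi'(t)=\min\{L_1\max\{t-t_T,0\},\,-2s_T\}.
\]
This proves (i). The points of the rays with $t\ge t_T+2/L_1$ minimize $F+G$. Since $t_T\le2T$ and $\eta|Y_K|\le1$, the norm bound in (iii) follows.

\emph{The runs.} For $k<T$, equations (\ref{hat}) and (\ref{clock}) give $w_k^\pm-\nabla F(w^\pm_{\tau(k)})-w_{k+1}^\pm\in\partial G(w_{k+1}^\pm)$, which is (\ref{it}). For $k\ge T$, we have $\tau(k)>K$. By induction, $\nabla F(w^\pm_{\tau(k)})=(d,0)$ for a number $d\in[-1,-s_T]$ common to both runs. The next iterates therefore stay on the rays, with $t_{k+1}=t_k-d-s_T\in[t_k,t_k+2]$. This proves (ii). The increment is zero once $t_{k-D}\ge t_T+2/L_1$, so $t_k$ is bounded and converges. The limits of the runs are fixed points of (\ref{it}), and hence minimize $F+G$.

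\section{Proof of Theorem \ref{t1}}\label{pt1}

For two runs of (\ref{it}), let $y_k=w_k-w_k'$, $\Delta_k=y_{k+1}-y_k$, and $u_k=\nabla F(w_{\tau(k)})-\nabla F(w'_{\tau(k)})$. The vector $-\Delta_k-u_k$ is a difference of subgradients of $G$ at $w_{k+1}$ and $w'_{k+1}$. By (\ref{coco}),
\begin{equation}\label{two}
2\langle\Delta_k+u_k,y_{k+1}\rangle\le-p\|\Delta_k+u_k\|^2,\qquad2\langle u_k,y_{\tau(k)}\rangle\ge r\|u_k\|^2.
\end{equation}
Consequently,
\begin{align*}
\|y_{k+1}\|^2-\|y_k\|^2&=2\langle\Delta_k,y_{k+1}\rangle-\|\Delta_k\|^2\\
&\le-\|\Delta_k\|^2-p\|\Delta_k+u_k\|^2-r\|u_k\|^2-2\langle u_k,y_{k+1}-y_{\tau(k)}\rangle.
\end{align*}
Let $X^2=\sum_{k<K}\|\Delta_k\|^2$ and $U^2=\sum_{k<K}\|u_k\|^2$, with $X,U\ge0$. Setting $\Delta_j=0$ for $j<0$, we have $\|y_{k+1}-y_{\tau(k)}\|\le\sum_{i=0}^D\|\Delta_{k-i}\|$. Thus $\sum_{k<K}\|y_{k+1}-y_{\tau(k)}\|^2\le n^2X^2$. Summation and the Cauchy--Schwarz inequality give
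\[
\|y_K\|^2-\|y_0\|^2\le-(1+p)X^2+2(n+p)XU-(r+p)U^2.
\]
The right-hand side is non-positive by (\ref{disc}). The instant $k=0$ shows that $\omega(\delta)\ge\delta$ for $\delta\le1$.

\section{Proof of Theorem \ref{t2}}\label{pt2}

Take the mode of Lemma \ref{lmode}(i), and let $\varrho=|z|^{1/2}>1$. From (\ref{rec}),
\begin{equation}\label{Ydiff}
Y_k-Y_{k-1}=-(\alpha+\beta)y_k,\qquad k\ge1.
\end{equation}
Together with Lemma \ref{lmode}(ii), this gives $\max_{0\le j\le k}|Y_j|\ge\varrho^{2k}/C$ for $k\ge n$. Hence there is a first $K\in\N$ with $|Y_K|\ge\varrho^K/\delta$, and $T=K+n\le C\log(1/\delta)$.

By minimality, $|Y_k|\le\varrho^{k-K}|Y_K|$ for $0\le k\le K$. Also $|y_0|=1\le\varrho^{-K}|Y_K|$. By (\ref{Ydiff}), $m_k\le C\varrho^{k-K}|Y_K|$ for $k\le K$. By (\ref{hat}), $m_T\le(1+n|\beta|)m_K$. Summing a geometric series, we obtain
\begin{equation}\label{Sb}
1/\delta\le|Y_K|\le S\le C|Y_K|,\qquad|Y_K|\le Cm_K.
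\end{equation}

Apply Lemma \ref{real} with this $K$, and let $R=2T+2+4/(L-L_0)$. Replace $F$ and $G$ by $R^{-2}F(R\,\cdot)$ and $R^{-2}G(R\,\cdot)$. This preserves the smoothness constants and divides the runs, gradients and minimizers by $R$. The initial points then have norm at most $1/R$, and a minimizer has norm at most $1-1/R$. The initial gap is $2\eta_0/(SR)\le\delta$.

The gap at instant $T$ is $2\eta_0|Y_K|/(SR)$. The largest gap between the gradients of $F$ up to instant $K$ is at least $2\eta_0|\beta|m_K/(SR)$. By (\ref{Sb}), both are at least $1/(CR)$, and $R\le C\log(1/\delta)$. Lemma \ref{embed}, with $\epsilon$ equal to a quarter of the smaller of these two gaps, completes the proof.

\section{Proof of Theorem \ref{t3}}\label{pt3}

The right-hand side of (\ref{rho}) is at least $1$, continuous and non-increasing in $\rho\ge1$, and non-decreasing and $1$-Lipschitz in $L$. So the solution $\rho=\rho(L)$ exists, is unique, and is continuous in $L$. It exceeds $1$ if and only if $L\sin^2(n\varphi/2)>2\sin^2(\varphi/2)$ for some $\varphi$. This is equivalent to $Ln^2>2$, since $|\sin n\vartheta|\le n|\sin\vartheta|$ with asymptotic equality as $\vartheta\to0$.

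\emph{Upper bound.} Use the notation of Appendix \ref{pt1}, with $y_j=y_0$ for $j<0$. The second inequality in (\ref{two}) means that $\|u_k-\frac L2y_{k-D}\|\le\frac L2\|y_{k-D}\|$. The first, with $p=0$, then gives
\[
\|y_{k+1}\|^2\le\langle y_k,y_{k+1}\rangle+\frac L2\big(\|y_{k-D}\|\|y_{k+1}\|-\langle y_{k-D},y_{k+1}\rangle\big),\qquad k\ge0.
\]
Fix $s>\rho$ and $K$. Let $v_k=s^{-k}y_k$ for $-D\le k\le K$, and $v_k=0$ for all other integers $k$. Divide by $s^{2k+1}$ and use $\|a\|\|b\|-\langle a,b\rangle\le\frac12\|a-b\|^2$. For $0\le k<K$, this yields
\[
s\|v_{k+1}\|^2\le\langle v_k,v_{k+1}\rangle+\frac L4s^{-D}\|v_{k+1}-v_{k-D}\|^2 .
\]
The same inequality is trivially true for $k\ge K$. Over $k<0$, it is violated by at most $n(s+1)\|y_0\|^2$ in total. By Parseval's identity, the sum of its right-hand sides over all integers $k$ is at most
\[
\max_\varphi\big\{\cos\varphi+Ls^{-D}\sin^2(n\varphi/2)\big\}\sum_k\|v_k\|^2\le\rho\sum_k\|v_k\|^2.
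\]
Hence $(s-\rho)\sum_k\|v_k\|^2\le n(s+1)\|y_0\|^2$. It follows that $\limsup_K\Gamma_K^{1/K}\le s$ for every $s>\rho$.

\emph{Lower bound.} Since $\Gamma_K\ge1$, we may assume that $\rho>1$. Take $L_0<L$ with $\rho_0=\rho(L_0)>1$, and let $\varphi$ attain the corresponding maximum in (\ref{rho}). Set
\[
z=\rho_0e^{\ii\varphi},\qquad\beta=\frac{L_0}2(1-e^{\ii n\varphi}),\qquad\alpha=z^{-1}-\beta z^{-n}-1.
\]
Then $\re\beta=|\beta|^2/L_0=L_0\sin^2(n\varphi/2)$, which is positive because $\rho_0>1$. Moreover,
\[
\re\alpha=\rho_0^{-1}\big(\cos\varphi+L_0\rho_0^{-D}\sin^2(n\varphi/2)\big)-1=0.
\]
This is an unstable mode for $(L_0,\infty)$. Lemmas \ref{real} and \ref{embed}, with $\epsilon\to0$, give $\Gamma_K\ge\max_{0\le k\le K}|y_k|$ for its associated sequence. By Lemma \ref{lmode}(ii), $\liminf_K\Gamma_K^{1/K}\ge\rho_0$. Finally, let $L_0$ increase to $L$.

\section{Proof of Lemma \ref{tail}}\label{ptail}

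Let $\Phi=F+G$, with minimum $\Phi^*$ attained at $w^*$, $\|w_0-w^*\|\le R$. Put
\[
v_k=w_{k+1}-w_k,\qquad e_k=\nabla F(w_{\tau(k)})-\nabla F(w_{k+1}),\qquad\xi_{k+1}=-v_k-e_k\in\partial\Phi(w_{k+1}),
\]
with $v_k=0$ for $k<0$. Smoothness gives
\begin{equation}\label{crude}
\|e_k\|\le L\sum_{i=0}^D\|v_{k-i}\|,\qquad0\le\varepsilon_k\le\frac L2\Big(\sum_{i=0}^D\|v_{k-i}\|\Big)^2.
\end{equation}
Adding the subgradient inequalities for $F$ at $w_{\tau(k)}$ and for $G$ at $w_{k+1}$, we obtain
\begin{equation}\label{eps}
\Phi(w)\ge\Phi(w_{k+1})-\langle v_k,w-w_{k+1}\rangle-\varepsilon_k\qquad\text{for all }w.
\end{equation}

\emph{Step 1: the standard estimates.} For $k\ge1$, let $E_k=\Phi(w_k)-\Phi^*+\frac L2\sum_{i=1}^D(n-i)\|v_{k-i}\|^2$. By (\ref{crude}),
\[
\Phi(w_{k+1})-\Phi(w_k)\le\langle\xi_{k+1},v_k\rangle\le-\Big(1-\frac{Ln}2\Big)\|v_k\|^2+\frac L2\sum_{i=0}^D\|v_{k-i}\|^2,
\]
and so $E_{k+1}\le E_k-(1-Ln)\|v_k\|^2$. Taking $w=w^*$ in (\ref{eps}) gives
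\begin{equation}\label{fej}
\Phi(w_{k+1})-\Phi^*\le\tfrac12\big(\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2-\|v_k\|^2\big)+\varepsilon_k.
\end{equation}
For $k=0$, this shows that $E_1+\frac{1-Ln}2\|v_0\|^2\le\frac12R^2$. Therefore $\sum_k\|v_k\|^2\le CR^2$, and $\sum_k\varepsilon_k\le CR^2$ by (\ref{crude}). Summing (\ref{fej}) now gives $\sum_{k\ge1}E_k\le CR^2$. Since $E_k$ is non-increasing,
\begin{equation}\label{std}
\sum_{k\ge K}\|v_k\|^2\le CE_K\le CR^2/K,\qquad K\ge1.
\end{equation}

\emph{Step 2: descent relative to uniform motion.} Fix $m\ge n+1$, to be chosen in Step 4. For $k\ge1$, define
\[
z_k=\prox_\Phi^m[w_k],\qquad d_k=\nabla\Phi_m(w_k)=\frac{w_k-z_k}m\in\partial\Phi(z_k),\qquad W_k=\Phi(w_k)-\Phi_m(w_k).
\]
Since $\xi_k\in\partial\Phi(w_k)$, we have $0\le W_k\le\frac m2\|\xi_k\|^2$ and $\|d_k\|\le\|\xi_k\|$. Let
\[
u_k=\frac{z_k-w_{k+1}}{m-1},\qquad\zeta_k=v_k-u_k,\qquad\kappa_k=\langle\nabla F(z_k)-\nabla F(w_{k+1}),u_k\rangle\ge0.
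\]
These definitions imply
\begin{equation}\label{vu}
v_k=(1-1/m)\zeta_k-d_k,\qquad u_k=-\zeta_k/m-d_k.
\end{equation}
Convexity of $\Phi$ and $\Phi_m$ gives $W_{k+1}-W_k\le\langle\xi_{k+1}-d_k,\zeta_k+u_k\rangle$. Monotonicity of $\partial G$ between $w_{k+1}$ and $z_k$ gives $\langle\xi_{k+1}-d_k,u_k\rangle\le-\kappa_k$. Also $\xi_{k+1}-d_k=-(1-1/m)\zeta_k-e_k$. Thus
\begin{equation}\label{W}
W_{k+1}-W_k\le-(1-1/m)\|\zeta_k\|^2+\|e_k\|\|\zeta_k\|-\kappa_k.
\end{equation}
Write $\Delta d_k=d_{k+1}-d_k$. By (\ref{coco}), $\langle\Delta d_k,v_k\rangle\ge m\|\Delta d_k\|^2$. Using (\ref{vu}), we get
\begin{equation}\label{dd}
\|d_{k+1}\|^2-\|d_k\|^2\le2\|\zeta_k\|\|\Delta d_k\|-(2m-1)\|\Delta d_k\|^2\le\frac{\|\zeta_k\|^2}m-(m-1)\|\Delta d_k\|^2.
\end{equation}

\emph{Step 3: comparison with a segment.} For $j\ge1$, consider the segment $\pi_j(t)=w_{j+1}+tu_j$, $0\le t\le m-1$, which ends at $z_j$. The slope $\langle\nabla F(\pi_j(t)),u_j\rangle$ is non-decreasing in $t$, with total increase $\kappa_j$. By (\ref{coco}),
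\[
\|\nabla F(\pi_j(t))-\nabla F(\pi_j(n))\|^2\le Ln\kappa_j,\qquad0\le t\le n.
\]
For integers $0\le t\le n$, let
\[
\chi_t=w_{j+1+t}-\pi_j(t)=\sum_{l=j+1}^{j+t}(v_l-u_j),\qquad s_j=\sum_{l=j+1}^{j+n}\|v_l-u_j\|.
\]
Then $\|\chi_t\|+\|\chi_n-\chi_t\|\le s_j$.

Let $k\ge n+1$. First take $j=k-n$ and $t=\tau(k)-j-1$. By (\ref{coco}), the mapping $w\mapsto\nabla F(w)-\frac L2w$ is $\frac L2$-Lipschitz. Hence
\begin{equation}\label{eb}
\|e_k\|\le\sqrt{Ln\kappa_j}+\frac L2\big(\|\chi_n-\chi_t\|+\|\chi_t\|+\|\chi_n\|\big)\le\sqrt{Ln\kappa_{k-n}}+Ls_{k-n}.
\end{equation}
Next take $j=\tau(k)-1$ and $t=k-j$. Let $B$ be $F$ minus its linearization at $w_{\tau(k)}=\pi_j(0)$. This function is non-negative and $L$-smooth, so $\|\nabla B\|^2\le2LB$ and $B(w+\chi)\le2B(w)+L\|\chi\|^2$. Since $B(\pi_j(t))\le n\kappa_j$,
\begin{equation}\label{epsb}
\varepsilon_k=B(w_{k+1})\le2n\kappa_{\tau(k)-1}+Ls_{\tau(k)-1}^2.
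\end{equation}

\emph{Step 4: summation.} Fix $J\ge1$. For a sequence $a$, write $[a]=(\sum_{k\ge J}\|a_k\|^2)^{1/2}$. Let
\[
X=[\zeta],\qquad Z=\Big(\sum_{k\ge J}\kappa_k\Big)^{1/2},\qquad V_J=\Big(\sum_{k=J-n}^{J+n-1}\|v_k\|^2\Big)^{1/2}.
\]
By Step 1, the sequences $v,e,\xi,d,\zeta$ are square summable. So $X$ is finite, and $Z$ is finite by (\ref{W}). By (\ref{crude}), the quantities $\|\xi_J\|$, $\|d_J\|$ and $\|e_k\|$ for $J\le k<J+n$ are at most $CV_J$.

Summing (\ref{dd}) gives $[\Delta d]\le\|d_J\|+X/(m-1)$. By (\ref{vu}), $v_l-u_j=(1-1/m)\zeta_l+\zeta_j/m-(d_l-d_j)$. Therefore
\[
[s]\le nX+n^2[\Delta d]\le n\Big(1+\frac n{m-1}\Big)X+CV_J.
\]
By (\ref{eb}), $[e]\le CV_J+\sqrt{Ln}\,Z+L[s]$. Summing (\ref{W}) over $k\ge J$ now yields
\[
\Big(1-\frac1m-Ln-\frac{Ln^2}{m-1}\Big)X^2-\sqrt{Ln}\,XZ+Z^2\le CmV_J^2+CV_JX.
\]
Since $Ln<4/5$, we have $1-Ln>Ln/4$. We can thus fix $m$, depending only on $L$ and $D$, so that the quadratic form on the left is positive definite. It follows that $X$, $Z$ and $[s]$ are at most $CV_J$. Each value of $\tau(k)$ occurs at most $n$ times, so (\ref{epsb}) gives
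\begin{equation}\label{loc}
\sum_{k\ge J+n}\varepsilon_k\le n\big(2nZ^2+L[s]^2\big)\le CV_J^2.
\end{equation}

Let $K\ge8n$. There are at least $K/4$ integers $J$ in $[K/2,K-n]$. By (\ref{std}), the sum of $V_J^2$ over them is at most $2n\sum_{k\ge K/4}\|v_k\|^2\le CR^2/K$. One of them therefore has $V_J^2\le CR^2/K^2$, and (\ref{loc}) proves the claim. For $K<8n$, the claim follows from $\sum_k\varepsilon_k\le CR^2$.

\section{Proof of Theorem \ref{t4}}\label{pt4}

Let $y_k=w_k-w_k'$ be the gap between two runs admitted in the definition of $\omega(\delta)$. Nonexpansiveness of the proximal mapping gives $\|y_{k+1}\|\le\|y_k\|+L\|y_{\tau(k)}\|$. Since $L<1$, we have $\|y_k\|\le2^k\delta$.

Apply (\ref{eps}) to each run, taking for $w$ the $(k+1)$th iterate of the other run, and add the two inequalities. This gives $\langle y_{k+1}-y_k,y_{k+1}\rangle\le\varepsilon_k+\varepsilon_k'$, and hence
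\[
\|y_{k+1}\|^2\le\|y_k\|^2+2(\varepsilon_k+\varepsilon_k').
\]
By Lemma \ref{tail} with $R=1$, $\sup_k\|y_k\|\le2^K\delta+C/K$ for every $K\ge1$. The choice $K=\lceil\frac12\log_2(1/\delta)\rceil$ gives $\omega(\delta)\le2\sqrt\delta+C/K\le C/\log(1/\delta)$. The remaining statements follow from Theorems \ref{t1} and \ref{t2}.

\end{document}
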